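# Mean Squared Error of Local Polynomial Small Area Predictors: A Second-Order Expansion and Minimax Rates for Low-Bias Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

An area level model is considered in which the mean and the between area variance are unknown functions of $d$ covariates. The design is quasi-uniform, the sampling variances are known, and all variances are bounded, with those of the target area bounded away from zero. A second-order expansion of the mean squared error (MSE) of the local polynomial composite predictor is proved under uniformly integrable fourth moments. It requires no normality, no symmetry and no relation between the two bandwidths. It corrects the approximation of Mukhopadhyay and Maiti, which can fall below the Bayes risk.

The accuracy with which this MSE can be estimated is then determined. Suppose the mean and variance functions have known Hölder smoothness $\alpha$ and $\beta$, and the bandwidths are rate-optimal, so that with $n$ areas the second-order terms have order $n^{-s_0}$. Suppose also that eighth moments are bounded, and that the target area either has a normal sampling error or is left out of the smoothers. Among MSE estimators with bias at most $n^{-s}$, $s>s_0$, the minimax squared error has exact order
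$$\min\{1,\ n^{sd/\beta-1}+n^{sd/\alpha-2}(\log n)^{1+d/\alpha}\}.$$
In this setting a consistent, second-order unbiased MSE estimator exists if and only if $\beta>\min\{d/2,\ 2\alpha d/(2\alpha+d)\}$.

Keywords: Fay–Herriot model, Nonparametric smoothing, Second-order unbiasedness, Bias–variance trade-off.

## 1 Introduction

A small area prediction is normally published together with an estimate of its mean squared error. For the linear area level model there is a standard route to such an estimate, due to Prasad and Rao (1990). One expands the MSE to second order and then constructs a consistent estimator whose bias is negligible against the second-order terms. Lahiri and Rao (1995) removed normality of the random effects. Chen, Lahiri and Rao (2025) also removed normality of the sampling errors, assuming more than eight moments for the random effects. Rao and Rao (2026) review recent work.

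Less is known for nonparametric models. Ignatiadis and Wager (2019) found minimax rates for the average excess risk when the between area variance is constant. Chen (2024) obtained rates, up to logarithms, for location–scale priors. These results bound an average over areas, and they do not expand or estimate the MSE of a given area. Mukhopadhyay and Maiti (2006) introduced a composite predictor in which both the mean and the between area variance are fitted by local polynomials. Their Theorem 4.1 states an area-specific MSE approximation under normality, for one covariate and under a condition linking the two bandwidths. The present article carries out both steps of the Prasad–Rao program for their predictor and shows when the second step is impossible.

Section 2 describes the model, the predictor and the standing conditions on the variances and the design. Section 3 gives the properties of the estimated mean and variance functions that are needed later.

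Section 4 contains the main results. Theorem 4.1 expands the MSE in any dimension under uniformly integrable fourth moments, with a remainder of smaller order than the second-order scale. It shows that the term linear in the bias of the variance estimator, which appears in the earlier approximation, must be removed. Theorem 4.2 gives the exact minimax rate for estimating the MSE under a bias constraint. It assumes Hölder smoothness, rate-optimal bandwidths, eight moments, and either a normal sampling error in the target area or smoothers that omit that area. Section 5 is a summary.

Several ideas in the proofs come from earlier work. Our MSE estimator starts from the unbiased risk estimate of Stein (1981), which Rivest and Belmonte (2000) applied to small areas. Products of residuals from disjoint samples appear in Newey and Robins (2018), and hyperbolic truncation of a multiple sum appears in Robins et al. (2008). The first term of our rate is the analogue of the bias–variance trade-off for a function at a point, studied by Low (1995) and by Derumigny and Schmidt-Hieber (2023), and we use the change-of-expectation method of the latter. To our knowledge the second term, with its logarithmic factor, and the resulting thresholds are new.

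## 2 Framework for the Composite Predictor

For areas $j=1,\dots,n$ with covariates $x_j\in[0,1]^d$, let
$$y_j=\theta_j+e_j,\qquad \theta_j=m(x_j)+u_j. \tag{1}$$
All expectations are conditional on the covariates. The $2n$ variables $u_j,e_j$ are independent and have mean zero. Their variances are $v_j=v(x_j)$ and $D_j$, and the $D_j$ are known. Their distributions may vary with $j$ and $n$.

Fix a target area $i$ and write
$$m_j=m(x_j),\qquad \varepsilon_j=u_j+e_j,\qquad \tau_j=v_j+D_j,\qquad B=D_i/\tau_i .$$
We use $|\cdot|$ for the maximum norm on $\mathbb R^d$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_p$ for the $L_p$ norm of a random variable. The relations $\lesssim$ and $\asymp$ hold for large $n$, with constants that depend only on the fixed quantities in the assumptions. Two conditions are assumed throughout.

**(C1)** For fixed constants $0<v_-<v_+$ and $0<D_-\le D_+$, we have $v_-\le v\le v_+$, $D_j\le D_+$ for all $j$, and $D_i\ge D_-$.

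**(C2)** Let $\ell_n=(C_0n^{-1}\log n)^{1/d}$ for a fixed $C_0$. Every cube in $[0,1]^d$ of side $h\ge\ell_n$ contains $\asymp nh^d$ design points. Also, $\#\{j:|x_j-x_i|\le h\}\lesssim 1+nh^d$ for all $h>0$.

Let $P_1$ and $P_2$ be local polynomial smoother matrices of degrees $p_1,p_2$ and bandwidths $h_1,h_2$. The kernel is bounded, nonnegative, supported in $[-1,1]^d$, and bounded away from zero near the origin. The bandwidths are nonrandom and lie in $[C_1\ell_n,1]$, where $C_1$ is the constant of Lemma 3.1. Put $N_k=nh_k^d$.

Denote the $i$th rows of $P_1$ and $P_2$ by $(a_j)$ and $(q_j)$. With $Q=I-P_1$, $\hat m=P_1y$ and $r=Qy$, the variance estimator of Mukhopadhyay and Maiti (2006), adapted from Ruppert et al. (1997), is
$$\hat v_i=\frac{\sum_jq_j\big(r_j^2-\sum_kQ_{jk}^2D_k\big)}{\sum_jq_j\sum_kQ_{jk}^2}. \tag{2}$$
The composite predictor and its MSE are
$$\hat\theta_i=(1-\hat B)y_i+\hat B\hat m_i,\qquad \hat B=\frac{D_i}{D_i+\max(\hat v_i,0)},\qquad \mathrm{MSE}_i=E(\hat\theta_i-\theta_i)^2. \tag{3}$$
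We have truncated $\hat v_i$ at zero so that the combination is convex.

The smoothing biases are $b_j=E\hat m_j-m_j$ and $b_v=\sum_jq_jv_j-v_i$. Let $\rho_1,\rho_2$ be any numbers satisfying
$$\rho_1\ge N_1^{-1}+\max_{|x_j-x_i|\le h_2}b_j^2,\qquad \rho_2\ge N_2^{-1}+b_v^2, \tag{4}$$
and put $\rho=\rho_1+\rho_2$. This is the scale of the second-order terms, and we assume $\rho\to0$.

Finally, $\mathcal H(\alpha,L)$ is the class of functions whose partial derivatives of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$.

**Remark 1.** Regular grids satisfy (C2). So does an independent sample from a density bounded above and away from zero, with probability as close to one as desired if the constants are chosen suitably. The point $x_i$ may lie on the boundary.

**Remark 2.** The *leave-one-out* version of (3) gives observation $i$ kernel weight zero in every local fit. Then $\hat m_i$ and $\hat v_i$ do not depend on $y_i$. All results below cover both versions.

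## 3 Theory for the Local Polynomial Estimators

We use the inequalities of Whittle (1960). For independent centered $\varepsilon_j$, a vector $w$, a matrix $A$ and $p\ge2$,
$$\|w^T\varepsilon\|_p\le C_p\|w\|\max_j\|\varepsilon_j\|_p,\qquad \|\varepsilon^TA\varepsilon-E\varepsilon^TA\varepsilon\|_p\le C_p\|A\|\max_j\|\varepsilon_j\|_{2p}^2. \tag{5}$$

### 3.1 Smoothing Weights

Call a vector $w$ *local at $x$, with scale $h$ and degree $p$*, if it has three properties:

- $|w_j|\lesssim(nh^d)^{-1}$ for all $j$;
- $w_j=0$ unless $|x_j-x|\lesssim h$;
- $\sum_jw_j\Pi(x_j)=\Pi(x)$ for every polynomial $\Pi$ of degree at most $p$.

The next lemma is standard (compare Tsybakov, 2009, Section 1.6).

**Lemma 3.1** *There is a constant $C_1$ such that, for $C_1\ell_n\le h\le1$, the following weights are local at $x$ with scale $h$ and degree $p$:*

*(a) the weights of the local polynomial fit of degree $p$ at $x$ with bandwidth $h$, with or without observation $i$;*

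*(b) the weights that evaluate at $x$ the least squares polynomial of degree $p$ fitted on a cube in $[0,1]^d$ of side $h$ within distance $O(h)$ of $x$.*

*Proof.* In both cases the least squares weights are bounded, and they are bounded away from zero on a cube $\mathcal I$ of side $\asymp h$, except possibly for observation $i$. Let $z(t)$ be the vector of monomials in $(t-x)/h$, and let $\Pi=c^Tz$ with $\|c\|=1$. By equivalence of norms, $\sup_{\mathcal I}|\Pi|\gtrsim1$ and $\sup_{\mathcal I}|\nabla\Pi|\lesssim h^{-1}\sup_{\mathcal I}|\Pi|$. Hence $|\Pi|\gtrsim1$ on a subcube of side $\asymp h$. For large $C_1$ this subcube contains $\gtrsim nh^d$ design points other than the $i$th.

The weighted Gram matrix of the $z(x_j)$ therefore has smallest eigenvalue $\gtrsim nh^d$. This gives the bound on $w_j$. The other two properties hold by construction. ∎

A local vector satisfies $\sum_j|w_j|\lesssim1$ and $\|w\|^2\lesssim(nh^d)^{-1}$. If $p\ge\lceil\alpha\rceil-1$, Taylor's theorem gives
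$$\Big|\sum_jw_jf(x_j)-f(x)\Big|\lesssim h^\alpha\qquad\text{for } f\in\mathcal H(\alpha,L). \tag{6}$$
Suppose the $j$th row of a matrix is local at $x_j$ with scale $h$ for every $j$. By (C2) its absolute row and column sums are bounded, and hence so is its operator norm. Its rows and columns have squared norm $\lesssim(nh^d)^{-1}$.

### 3.2 Expansion of the Variance Function Estimator

Let $\delta=\hat v_i-v_i$ and $\zeta=\hat m_i-m_i$.

**Lemma 3.2** *Let $p\ge2$ and $\max_j\|\varepsilon_j\|_{2p}\lesssim1$. Then*
$$\delta=b_v+\sum_jq_j(\varepsilon_j^2-\tau_j)+R,\qquad \|R\|_p\lesssim\rho. \tag{7}$$
*Moreover $\|\delta\|_p\lesssim\sqrt{\rho_2}+\rho_1$ and $\|\zeta\|_{2p}\lesssim\sqrt{\rho_1}$. One can also write*
$$\delta=\delta_0+\Lambda\varepsilon_i+A_{ii}\varepsilon_i^2,\qquad \zeta=\zeta_0+a_i\varepsilon_i, \tag{8}$$
*where $\delta_0,\Lambda,\zeta_0$ depend only on $(\varepsilon_j)_{j\ne i}$, $A_{ii}$ is nonrandom, and $\|\Lambda\|_4+|A_{ii}-q_i|\lesssim\rho^{3/2}$.*

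*Proof.* Let $W=\mathrm{diag}(q_j)$ and let $1/c_n$ be the denominator of (2). Since $\sum_jq_j=1$ and $\sum_kQ_{jk}^2=1+O(N_1^{-1})$, we have $c_n=1+O(N_1^{-1})$. From $r=Q\varepsilon-b$,
$$\hat v_i=\varepsilon^TA\varepsilon+2l^T\varepsilon+\text{constant},\qquad A=c_nQ^TWQ,\qquad l=-c_nQ^TWb,$$
and
$$E\hat v_i=c_n\sum_jq_j\Big(b_j^2+\sum_kQ_{jk}^2v_k\Big)=v_i+b_v+O(\rho_1).$$
Now
$$A-W=(c_n-1)Q^TWQ-WP_1-P_1^TW+P_1^TWP_1 .$$
We have $\|W\|\lesssim N_2^{-1/2}$ and $\|WP_1\|\lesssim(N_1N_2)^{-1/2}$, and $P_1$ has bounded operator norm. Hence $\|A-W\|+\|l\|\lesssim(\rho_1/N_2)^{1/2}\le\rho$. By (5), this proves (7) and the bound on $\delta$. The bound on $\zeta=b_i+\sum_ja_j\varepsilon_j$ also follows from (5).

The operator norm of $W$ is $O(N_2^{-1})$, and the $i$th row and column of $P_1$ have norm $O(N_1^{-1/2})$. So the $i$th row of $A-W$ has norm $O(N_2^{-1}N_1^{-1/2})$. The bounded column sums of $Q$ give $|l_i|\lesssim N_2^{-1}\sqrt{\rho_1}$. Taking $\Lambda=2l_i+2\sum_{j\ne i}A_{ij}\varepsilon_j$ proves the last assertion. ∎

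### 3.3 A Variance Function Estimator with Small Bias

For each $j$ choose two disjoint cubes of side $C_1\ell_n$ in $[0,1]^d$ that lie within distance $O(\ell_n)$ of $x_j$ and do not contain $x_j$. Fit a polynomial of degree $p_1$ by least squares on each cube, and let $m_j'$ and $m_j''$ be the two fitted values at $x_j$. Define
$$V_j=(y_j-m_j')(y_j-m_j'')-D_j .$$

**Lemma 3.3** *Let $m\in\mathcal H(\alpha,L)$, $v\in\mathcal H(\beta,L)$, $p_1\ge\lceil\alpha\rceil-1$ and $\max_j\|\varepsilon_j\|_8\lesssim1$. Let $w$ be local at $x$ with scale $h\ge C_1\ell_n$ and degree at least $\lceil\beta\rceil-1$. Then $\check v=\sum_jw_jV_j$ satisfies*
$$|E\check v-v(x)|\lesssim h^\beta+\ell_n^{2\alpha},\qquad \|\check v-E\check v\|_4\lesssim(nh^d)^{-1/2}.$$

*Proof.* Write the two residual vectors as $Q'\varepsilon-b'$ and $Q''\varepsilon-b''$. The matrices $Q',Q''$ have bounded operator norms, and the entries of $b',b''$ are $O(\ell_n^\alpha)$ by (6). Since $y_j,m_j',m_j''$ are independent, $EV_j=v_j+b_j'b_j''$. The bias bound follows from (6).

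As a polynomial in $\varepsilon$, $\check v$ has quadratic coefficient $Q'^T\mathrm{diag}(w)Q''$. This matrix and the vector of linear coefficients both have norm $O(\|w\|)$. Now apply (5). ∎

## 4 Approximation and Estimation of the MSE

Let $\kappa_{uj}=Eu_j^4-3v_j^2$ and $\kappa_{ej}=Ee_j^4-3D_j^2$.

**Theorem 4.1** *Assume (C1), (C2) and $\rho\to0$, and let the family $\{u_j^4,e_j^4: j\le n,\ n\ge1\}$ be uniformly integrable. Then*
$$\mathrm{MSE}_i=g_{1i}+g_{2i}+g_{3i}+g_{4i}^*+o(\rho), \tag{9}$$
*where*
$$g_{1i}=\frac{v_iD_i}{\tau_i},\qquad g_{2i}=\frac{D_i^2}{\tau_i^2}\Big\{b_i^2+\sum_ja_j^2\tau_j\Big\},$$
$$g_{3i}=\frac{D_i^2}{\tau_i^3}\Big\{b_v^2+\sum_jq_j^2(2\tau_j^2+\kappa_{uj}+\kappa_{ej})\Big\},\qquad g_{4i}^*=\frac{2q_iD_i}{\tau_i^3}(v_i\kappa_{ei}-D_i\kappa_{ui}).$$
*If the absolute moments of order $4+2\eta$ are bounded for some $\eta\in(0,1]$, the remainder is $O(\rho^{1+\eta/2})$.*

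*Proof.* In this proof we drop the subscript $i$ from $\varepsilon_i,u_i,e_i,v_i,D_i,\tau_i$.

*Step 1: the dependence of $\hat B$ on the target area.* Let $\psi(t)=D/\{D+\max(v+t,0)\}$, so that $\hat B=\psi(\delta)$. The function $\psi$ is bounded and Lipschitz, with $\psi(0)=B$ and $\psi'(0)=-B/\tau$. Almost everywhere $|\psi'(z)-\psi'(0)|\lesssim\min(1,|z|)$. Therefore
$$|\psi(z+t)-\psi(z)-\psi'(0)t|\lesssim|t|\min(1,|z|+|t|). \tag{10}$$
With the notation of (8), put
$$B_0=\psi(\delta_0),\qquad X=|\delta_0|+|\zeta_0|,\qquad Y=|\Lambda|+|A_{ii}-q_i|,\qquad Z=1+|u|+|e|.$$
The pair $(u,e)$ is independent of $(\delta_0,\zeta_0,\Lambda)$, and $|a_i|+|q_i|\lesssim\rho$. By Lemma 3.2,
$$\|X\|_2+\|\zeta_0\|_4\lesssim\sqrt\rho,\qquad \|Y\|_4\lesssim\rho^{3/2},\qquad \|\delta-\delta_0\|_2+\|\zeta-\zeta_0\|_2\lesssim\rho. \tag{11}$$
From (8) and (10),
$$|\hat B-B_0|\lesssim\min(1,\rho Z^2)+YZ\le(\rho+Y)Z^2, \tag{12}$$
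$$|\hat B-B_0+(B/\tau)q_i\varepsilon^2|\lesssim\rho Z^2\min(1,X+\rho Z^2)+YZ^2. \tag{13}$$
We show that the remainder in (9) is $O(\omega)$, where
$$\omega=\rho^{3/2}+E\{X^2\min(1,X)\}+\rho\,E\{Z^4\min(1,\rho Z^2)\}.$$

*Step 2: decomposition.* We have $\hat\theta_i-\theta_i=e-\hat B(\varepsilon-\zeta)=\xi+H_0+H_1$, where
$$\xi=e-B\varepsilon,\qquad H_0=(B-B_0+a_iB_0)\varepsilon+B_0\zeta_0,\qquad H_1=(B_0-\hat B)\{(1-a_i)\varepsilon-\zeta_0\}.$$
Here $E\xi^2=g_{1i}$ and $E\xi=E\xi\varepsilon=0$. By independence, $E\xi H_0=0$.

*Step 3: the square of $H_0$.* By independence, (10) and (11),
$$EH_0^2=\tau E(B-B_0+a_iB_0)^2+E(B_0\zeta_0)^2=\frac{B^2}{\tau}E\delta_0^2+B^2E\zeta_0^2+O(\omega).$$
By (7) and (11), $\delta_0$ differs from $b_v+\sum_jq_j(\varepsilon_j^2-\tau_j)$ by $O(\rho)$ in $L_2$, and $\zeta_0$ differs from $\zeta$ by the same order. Hence $EH_0^2=g_{2i}+g_{3i}+O(\omega)$.

*Step 4: the terms containing $H_1$.* We have $|H_0|\lesssim(X+\rho)Z$ and $|H_1|\lesssim|\hat B-B_0|\,Z(1+|\zeta_0|)$. By (11), (12), independence and Hölder's inequality,
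$$E|H_0H_1|\lesssim\|X+\rho\|_2\,\|\rho+Y\|_4\,\big\|1+|\zeta_0|\big\|_4\,EZ^4\lesssim\rho^{3/2}.$$
The first bound in (12) and the inequality $\min(1,t)^2\le t\min(1,t)$ give
$$EH_1^2\lesssim\rho\,E\{Z^4\min(1,\rho Z^2)\}+\rho^3\lesssim\omega.$$
Finally,
$$E\xi H_1=-E\{\xi\varepsilon(\hat B-B_0)\}+E\{\xi(\hat B-B_0)(a_i\varepsilon+\zeta_0)\}.$$
By (12) the last term is bounded by a multiple of $E\{(\rho+Y)(\rho+X)\}EZ^4\lesssim\rho^{3/2}$. By (13) the first term is $(B/\tau)q_iE\xi\varepsilon^3+O(\omega)$. Since $\xi=(ve-Du)/\tau$, $Ee\varepsilon^3=\kappa_{ei}+3D\tau$ and $Eu\varepsilon^3=\kappa_{ui}+3v\tau$, we obtain $2E\xi H_1=g_{4i}^*+O(\omega)$.

*Step 5: the size of $\omega$.* With $4+2\eta$ moments, Lemma 3.2 gives $\|X\|_{2+\eta}\lesssim\sqrt\rho$. The inequality $\min(1,t)\le t^\eta$ then yields $\omega\lesssim\rho^{1+\eta/2}$.

Under uniform integrability alone, the last term of $\omega$ is $o(\rho)$. For the middle term, split each $\varepsilon_j^2$ in (7) according to whether $|\varepsilon_j|\le M$, and center both parts. By (5) and (11), $X\le X_1+X_2$ for nonnegative variables with
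$$\|X_1\|_4\le C_M\sqrt\rho,\qquad \|X_2\|_2\le(\epsilon_M+C\sqrt\rho)\sqrt\rho,$$
where $\epsilon_M\to0$ as $M\to\infty$. Now $X^2\min(1,X)\le8X_1^3+4X_2^2$. Letting $n\to\infty$ and then $M\to\infty$ shows that $\omega=o(\rho)$. ∎

**Remark 3.** In place of $g_{4i}^*$, Theorem 4.1 of Mukhopadhyay and Maiti (2006) has, under normality, a term equal to $\{1+o(1)\}B^2\,\mathrm{Bias}(\hat v_i)$. That term cannot be present.

To see this, take $d=1$, uniform covariates, an interior $x_i$, normal errors, $D_j=1$, $m=0$ and $v(x)=2-x^2$. Use local linear fits with a symmetric kernel and $h_1=h_2=n^{-1/5}$. Their assumptions hold. Their fourth term is negative and of exact order $n^{-2/5}$, while their second term, third term and remainder are $O_P(n^{-4/5})$. Their formula thus gives $\mathrm{MSE}_i<g_{1i}$ with probability tending to one. But $g_{1i}$ is the Bayes risk, which no predictor can improve on, with or without truncation of $\hat v_i$.

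**Remark 4.** With $q_i=1/n$, $g_{4i}^*$ is the kurtosis term of Chen, Lahiri and Rao (2025) for the linear model with the Prasad–Rao variance estimator. Theorem 4.1 does not use the zero skewness condition (A12) or the bandwidth condition (A10) of Mukhopadhyay and Maiti. On the other hand, it assumes bounded $D_j$ and $nh_k^d\gtrsim\log n$, where they assume bounded averages of $D_j$ and $D_j^2$ and $nh_k\to\infty$.

**Remark 5.** Uniform integrability cannot be weakened to bounded fourth moments. Start from a normal model with $\rho\asymp N_2^{-1}$. For $j\ne i$, let $u_j$ equal $\pm M$ with total probability $M^{-4}$, and adjust the normal part to keep the variance. As $M\to\infty$ with $n$ fixed, $\mathrm{MSE}_i$ tends to its value in the normal model, because $\hat B$ is bounded and continuous in $y$. The limit of $g_{3i}$ exceeds its normal value by $D_i^2\tau_i^{-3}\sum_{j\ne i}q_j^2\asymp\rho$.

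### 4.1 Estimation of the MSE under a Bias Constraint

Fix $\alpha,\beta,L>0$. For the rest of the section assume the following.

**(C3)** $p_1\ge\lceil\alpha\rceil-1$, $p_2\ge\lceil\beta\rceil-1$, $h_1\asymp n^{-1/(2\alpha+d)}$ and $h_2\asymp n^{-1/(2\beta+d)}$.

Let $\mathcal N$ be the class of normal models (1) with $m\in\mathcal H(\alpha,L)$, $v\in\mathcal H(\beta,L)$ and $v_-\le v\le v_+$. Let $\mathcal P\supset\mathcal N$ be the larger class in which $e_i$ is normal, and all other errors and random effects are required only to have eighth moments below a fixed large constant. For the leave-one-out predictor, $e_i$ too needs only this moment bound.

By (6) we may take, uniformly over $\mathcal P$,
$$\rho_1\asymp n^{-2\alpha/(2\alpha+d)},\qquad \rho_2\asymp n^{-2\beta/(2\beta+d)},\qquad \rho\asymp n^{-s_0},$$
where $s_0=2\nu/(2\nu+d)$ and $\nu=\min(\alpha,\beta)$.

**Theorem 4.2** *Assume (C1)–(C3) and fix $s>s_0$. Let $\mathcal T_s$ be the set of estimators $T$ with $\sup_{\mathcal P}|ET-\mathrm{MSE}_i|\le n^{-s}$. Then*
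$$\inf_{T\in\mathcal T_s}\ \sup_{\mathcal P}E(T-\mathrm{MSE}_i)^2\ \asymp\ R_n(s):=\min\big\{1,\ n^{sd/\beta-1}+n^{sd/\alpha-2}(\log n)^{1+d/\alpha}\big\}. \tag{14}$$
*The same holds with $\mathcal N$ in place of $\mathcal P$.*

The lower bound is contained in Theorem 4.3 below. Write
$$R'=n^{sd/\beta-1},\qquad R''=n^{sd/\alpha-2}(\log n)^{1+d/\alpha}.$$
Comparing exponents gives three facts that are used in both proofs.

- **(F1)** If $\alpha\ge\beta$, then $R''\lesssim R'$ and $s>\beta/(2\beta+d)$.
- **(F2)** If $\alpha<\beta$, then $\rho^2=o(R'')$.
- **(F3)** If $s\ge\beta/(2\beta+d)$, then $R'\gtrsim\rho_2$. Otherwise $R'\lesssim\rho_2\lesssim\rho^2$.

In particular, $\chi_n=\sqrt{\rho_2}+\rho_1$ satisfies $n^{-2s}\lesssim\chi_n^2\lesssim R'+R''$.

*Proof of the upper bound.* We start from an exactly unbiased estimator, whose variance does not tend to zero. We then subtract a statistic that removes most of its noise and has mean close to zero.

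*Step 1: an unbiased estimator.* Let $g=\hat Br_i$, so that $\hat\theta_i-\theta_i=e_i-g$. Put
$$U=D_i+g^2-2D_i\frac{\partial g}{\partial y_i}.$$
This is a statistic. The function $g$ is locally Lipschitz in $y_i$, and by (8), for almost every $y_i$,
$$\frac{\partial g}{\partial y_i}=\hat B(1-a_i)+r_i\psi'(\delta)(\Lambda+2A_{ii}\varepsilon_i),$$
where $\psi'$ is set to zero at its kink.

If $e_i$ is normal, integration by parts gives $Ee_ig=D_iE(\partial g/\partial y_i)$. For the leave-one-out predictor $g$ is affine in $y_i$, so this identity holds without normality. In both cases $EU=\mathrm{MSE}_i$.

Lemma 3.2 with $p=4$ gives $\|\hat B-B\|_4\lesssim\chi_n$ and $\|r_i\|_8\lesssim1$. Hence
$$\|U-(D_i-2D_iB+B^2r_i^2)\|_2\lesssim\chi_n. \tag{15}$$
In particular $U$ has bounded variance, which proves the upper bound when $s\ge\min(\beta,2\alpha)/d$. From now on let $s<\min(\beta,2\alpha)/d$.

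*Step 2: a multiscale decomposition of the residual.* Let $h_0=h_1$ if $\alpha\le\beta$, and $h_0=h_2$ otherwise. Then $h_0\lesssim h_2$ and $h_0^{2\nu}\asymp(nh_0^d)^{-1}\asymp\rho$. Let $J$ be the least integer with $2^{-J}h_0<C_1\ell_n$, so that
$$J\asymp\log n,\qquad \rho\,2^{Jd}\asymp1/\log n. \tag{16}$$

For $0\le k<J$ let $m^{(k)}$ be computed in the same way as $\hat m_i$, but with bandwidth $2^{-k}h_0$. Let $m^{(J)}=y_i$. Define vectors $w^{(k)}$ by
$$\Delta_k=m^{(k)}-m^{(k-1)}=(w^{(k)})^Ty,\qquad k=1,\dots,J.$$
The sum $\tilde r=\sum_k\Delta_k=y_i-m^{(0)}$ equals $r_i$ if $\alpha\le\beta$. Otherwise $\|\tilde r-r_i\|_4\lesssim\sqrt{\rho_2}$. In either case (15) remains true with $\tilde r$ in place of $r_i$.

Put $\mu_k=E\Delta_k$, $\sigma_k^2=\rho2^{kd}$ for $k<J$, and $\sigma_J^2=1$. Lemma 3.1 and (6) give $\max_j|w_j^{(k)}|\lesssim\sigma_k^2$ and $\sum_j|w_j^{(k)}|\lesssim1$, and
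$$|\mu_k|\lesssim\sqrt\rho\,2^{-k\nu},\qquad |(w^{(k)})^Tw^{(l)}|\lesssim\min(\sigma_k^2,\sigma_l^2). \tag{17}$$
By (16), $\sigma_{k+1}/\sigma_k\ge2^{d/2}$ for all $k<J$ when $n$ is large. Thus $\sum_k\sigma_k\lesssim1$. Let $\Omega$ be the matrix with columns $w^{(k)}/\sigma_k$. Then $|(\Omega^T\Omega)_{kl}|\lesssim2^{-|k-l|d/2}$, so $\Omega$ has bounded operator norm.

*Step 3: the estimator.* Let $c>0$ be a small constant, and let $K$ be the least integer with $\rho2^{-K\nu}\log n\le cn^{-s}$. Since $\rho^{2+d/\nu}\asymp n^{-2}$,
$$\rho^22^{Kd}\asymp n^{sd/\nu-2}(\log n)^{d/\nu}. \tag{18}$$
With $k$ and $l$ running over $1,\dots,J$, define
$$S=\sum_{k+l>K}\Delta_k\Delta_l,\qquad \pi_j=\sum_{k+l>K}w_j^{(k)}w_j^{(l)}.$$
Then $\sum_j|\pi_j|\le(\sum_k\|w^{(k)}\|)^2\lesssim1$ and $\|S\|_4\le(\sum_k\|\Delta_k\|_8)^2\lesssim1$.

Let $h_3=\min(h_2,cn^{-s/\beta})$, which exceeds $C_1\ell_n$ for large $n$. Let $\check v_j$ be the local polynomial smooth of $(V_1,\dots,V_n)$ at $x_j$, with degree $p_2$ and bandwidth $h_3$. Put
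$$\Gamma=S-\sum_j\pi_j(\check v_j+D_j).$$
Then $\|\Gamma\|_4\lesssim1$, and $\Gamma$ involves only areas within distance $C_3h_2$ of $x_i$, for some constant $C_3$.

Choose a cube of side $h_2$ in $[0,1]^d$ whose distance from $x_i$ is at least $2C_3h_2$ and is $O(h_2)$. Fit a polynomial of degree $p_2$ to the $V_j$ in this cube, and let $\tilde v$ be its value at $x_i$. Put $\tilde B=D_i/\{D_i+\max(\tilde v,0)\}$. Since $\ell_n=o(h_2)$, $\tilde B$ is independent of $\Gamma$. By Lemma 3.3, $\|\tilde B-B\|_4\lesssim\chi_n$. The estimator is
$$T=U-\tilde B^2\,\Gamma. \tag{19}$$

*Step 4: bias.* By independence, $|ET-\mathrm{MSE}_i|\le|E\Gamma|$. We have $ES=\sum_{k+l>K}\mu_k\mu_l+\sum_j\pi_j\tau_j$, and each value of $k+l$ occurs at most $J$ times. Hence (17) and Lemma 3.3 give
$$|E\Gamma|\lesssim\rho2^{-K\nu}\log n+h_3^\beta+\ell_n^{2\alpha}\le\{c+c^\beta+o(1)\}n^{-s}.$$
For small $c$ and large $n$, therefore, $T\in\mathcal T_s$.

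*Step 5: variance.* By (15) and the bounds on $\tilde B$ and $\Gamma$, the estimator $T$ differs by $O(\chi_n)$ in $L_2$ from
$$D_i-2D_iB+B^2\Big\{\sum_{k+l\le K}\Delta_k\Delta_l+\sum_j\pi_j(\check v_j+D_j)\Big\}.$$
By Lemma 3.3 and the triangle inequality, the second sum has variance $\lesssim(nh_3^d)^{-1}\lesssim\rho_2+R'$.

For the first sum let $\Theta_{kl}=\sigma_k\sigma_l\mathbf 1(k+l\le K)$. The part of the sum that is quadratic in $\varepsilon$ is $\varepsilon^T\Omega\Theta\Omega^T\varepsilon$, and by (5) it has variance $\lesssim\|\Theta\|^2$. The linear part is $2\sum_l(\sum_{k\le K-l}\mu_k)(w^{(l)})^T\varepsilon$. Its variance is $\lesssim\rho\sum_{l\le K-1}\sigma_l^2$, which is also $\lesssim\|\Theta\|^2$ because $\sigma_1^2\asymp\rho$.

It remains to bound $\|\Theta\|^2$. Pairs with $k,l<J$ contribute $\lesssim J\rho^22^{Kd}$. Pairs with exactly one index equal to $J$ contribute $\lesssim\rho2^{(K-J)d}\asymp\rho^22^{Kd}\log n$, by (16). The pair $(J,J)$ does not occur for large $n$. Indeed, $2J\le K$ would imply $\rho^22^{Kd}\gtrsim(\log n)^{-2}$, contradicting (18) because $s<2\nu/d$. Hence
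$$\|\Theta\|^2\lesssim n^{sd/\nu-2}(\log n)^{1+d/\nu}.$$
The right side is $R''$ if $\alpha\le\beta$, and it is $O(R')$ otherwise. Collecting terms,
$$E(T-\mathrm{MSE}_i)^2\lesssim n^{-2s}+\chi_n^2+R'+R''\lesssim R'+R''. \qquad ∎$$

### 4.2 Lower Bound and Smoothness Thresholds

The lower bound applies to other predictors as well. Let $P_0\in\mathcal N$ be the model with $m=0$ and $v=v_-$. Its Bayes predictor is $\gamma_0y_i$, where $\gamma_0=v_-/(v_-+D_i)$. The subscript $0$ on $E$, $\mathrm{Var}$ and $\mathrm{sd}$ refers to $P_0$.

**Theorem 4.3** *Assume (C1) and (C2), and let $\rho\asymp n^{-s_0}$. Let $\tilde\theta_i$ be any predictor with finite MSE on $\mathcal N$ such that $G=\tilde\theta_i-\gamma_0y_i$ satisfies $E_0G^4\lesssim\rho^2$. Let $T$ be an estimator of its MSE.*

*(a) If $s>s_0$ and the absolute bias of $T$ is at most $n^{-s}$ on $\mathcal N$, then $\mathrm{Var}_0T\gtrsim R_n(s)$.*

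*(b) If $s_0\ge\beta/d$ and the bias of $T$ is $O(\rho)$ uniformly on $\mathcal N$, then $\mathrm{Var}_0T\gtrsim1$.*

Under (C3) the predictor (3) satisfies the hypothesis. Indeed, under $P_0$ we have $|G|\lesssim|\delta\varepsilon_i|+|\zeta|$, and Lemma 3.2 applies with $p=8$. So part (a) completes the proof of Theorem 4.2.

*Proof.* In a normal model, $\theta_i^*=(1-B)y_i+Bm_i$ is the posterior mean of $\theta_i$ given all the data. Hence
$$E(\tilde\theta_i-\theta_i)^2=g_{1i}+E(\tilde\theta_i-\theta_i^*)^2. \tag{20}$$
We may assume $\mathrm{Var}_0T<\infty$. Put $F=T-G^2$, so that $|\mathrm{sd}_0F-\mathrm{sd}_0T|\lesssim\rho$. Fix a smooth function $\phi$ with $0\le\phi\le1$, $\phi(z)=1$ for $|z|\le1/2$, and $\phi(z)=0$ for $|z|\ge1$.

*Step 1: perturbing the variance function.* Suppose the bias is at most $\lambda$, where $0<\lambda\lesssim n^{-\beta/(2\beta+d)}$. Let $P_v$ be the normal model with $m=0$ and
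$$v(x)=v_-+t\,\phi\{(x-x_i)/h\},\qquad t=ch^\beta=C_2\lambda.$$
Here $c$ is small enough that $v\in\mathcal H(\beta,L)$, and $C_2$ is a large constant. Put $N=1+nh^d$. Then $t^2N\lesssim1$.

Let $L_v=dP_v/dP_0$ and $z_j=(v_j-v_-)/(v_-+D_j)$. Direct integration gives
$$E_0(L_v-1)^2=\prod_j(1-z_j^2)^{-1/2}-1\lesssim t^2N.$$
In particular $E_vG^2\lesssim\rho$, by the Cauchy–Schwarz inequality.

Under $P_v$ we have $\tilde\theta_i-\theta_i^*=G+O(t)y_i$, so (20) equals $g_{1i}+E_vG^2+O(t\sqrt\rho+t^2)$. The value of $g_{1i}$ under $P_v$ exceeds its value under $P_0$ by at least a fixed multiple of $t$. For large $C_2$, the bias constraint therefore gives $E_vF-E_0F\gtrsim t$. On the other hand, $E_vF-E_0F=\mathrm{Cov}_0(F,L_v)\lesssim t\sqrt N\,\mathrm{sd}_0F$. Thus
$$\mathrm{Var}_0F\gtrsim(1+n\lambda^{d/\beta})^{-1}. \tag{21}$$

Taking $\lambda$ to be a multiple of $n^{-\beta/d}$ proves (b). Taking $\lambda=n^{-s}$ gives $\mathrm{Var}_0F\gtrsim\min(1,R')$ whenever $s\ge\beta/(2\beta+d)$. If $\alpha\ge\beta$, then (F1) and (F3) show that $\min(1,R')\asymp R_n(s)$ and $\rho^2=o(R_n(s))$. This proves (a) in that case.

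*Step 2: perturbing the mean function on many scales.* Now let $\alpha<\beta$, so that $s_0=2\alpha/(2\alpha+d)$. We have $R_n(s)=1$ for $s\ge2\alpha/d$, and the bias constraint tightens as $s$ grows. So we may assume $s_0<s\le2\alpha/d$.

Let $K=\lfloor\eta\log n\rfloor$ if $s<2\alpha/d$, and $K=0$ if $s=2\alpha/d$. For a small constant $c$ and a large constant $C_2$, redefine $t,h,N$ by
$$t^2=\frac{C_2n^{-s}}{K+1},\qquad t=ch^\alpha,\qquad N=nh^d,$$
and put $\Xi=2^{K(\alpha+d/2)}$.

The bounds $t^2N\lesssim n^{1-s/s_0}$ and $\rho N\lesssim n^{-(s-s_0)d/(2\alpha)}$ are negative powers of $n$. Also $N$ exceeds a positive power of $n$ if $s<2\alpha/d$, and $N\asymp1$ if $s=2\alpha/d$. We can therefore fix $\eta>0$ so small that
$$N2^{-Kd}\gtrsim1,\qquad t^2N\,\Xi^6\to0,\qquad \rho N\,\Xi^4\to0. \tag{22}$$

For $|k|\le K$ let $f_k(x)=t2^{k\alpha}\phi\{(x-x_i)/(2^kh)\}$. With independent uniform random signs $\epsilon_0,\dots,\epsilon_K$, consider the two random mean functions
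$$m^\pm=\sum_{k=0}^K\epsilon_k(f_k\pm f_{-k}),$$
each combined with $v=v_-$.

Every realization lies in $\mathcal H(\alpha,L)$ if $c$ is small, whatever the value of $K$. To see this, note that the derivatives of $f_k$ of order $\lceil\alpha\rceil$ vanish outside the shell $2^{k-1}h<|x-x_i|<2^kh$, and these shells are disjoint. So the derivatives of $m^\pm$ of that order are bounded by a multiple of $c|x-x_i|^{\alpha-\lceil\alpha\rceil}$. The exponent lies in $(-1,0]$, and integration along a segment gives the Hölder condition.

Let $\langle f,f'\rangle=\sum_jf(x_j)f'(x_j)/(v_-+D_j)$, with norm $|\cdot|_*$, and define $\langle f,y\rangle$ in the same way. By (C2) and (22),
$$0\le\langle f_k,f_l\rangle\lesssim t^2N\,2^{(k+l)\alpha+d\min(k,l)},\qquad |m^\pm|_*\lesssim t\sqrt N\,\Xi,\qquad |m^\pm(x_i)|\lesssim t\,\Xi. \tag{23}$$

*Step 3: the two mixtures are close.* The likelihood ratio of the model with mean $m$ to $P_0$ is $L_m=\exp(\langle m,y\rangle-|m|_*^2/2)$. For $|m|_*\le1$ we have $E_0(L_m-1)^2\lesssim|m|_*^2$, and the Hermite expansion gives
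$$L_m=1+\langle m,y\rangle+\tfrac12\big(\langle m,y\rangle^2-|m|_*^2\big)+R_m,\qquad E_0R_m^2=\sum_{p\ge3}\frac{|m|_*^{2p}}{p!}\lesssim|m|_*^6.$$
Let $L_\pm$ be the average of $L_{m^\pm}$ over the signs. By (22) and (23), up to an error $o(t^2N)$ in $L_2(P_0)$,
$$L_+-L_-=2\sum_{k=0}^K\big\{\langle f_k,y\rangle\langle f_{-k},y\rangle-\langle f_k,f_{-k}\rangle\big\}.$$
The right side is a centered Gaussian quadratic form. Its variance is at most
$$8\sum_{k,l=0}^K\langle f_k,f_l\rangle\langle f_{-k},f_{-l}\rangle\lesssim t^4N^2\sum_{k,l=0}^K2^{-d|k-l|}.$$
Therefore
$$E_0(L_+-L_-)^2\lesssim(K+1)t^4N^2. \tag{24}$$

*Step 4: the bias constraint separates the mixtures.* By (20), the MSE under the mean function $m$ is $g_{1i}+E_m(G-Bm_i)^2$. Hence
$$\big|E_mF-g_{1i}-B^2m_i^2+2Bm_iE_mG\big|\le n^{-s}.$$
Under either mixture $m_i$ has average zero. So the average of $m_iE_mG$ equals the average of $m_iE_0\{G(L_m-1)\}$. By (22) and (23), this is $O(t^2\Xi^2\sqrt{\rho N})=o(t^2)$.

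Since $f_k(x_i)f_{-k}(x_i)=t^2$ for every $k$, the two averages of $m_i^2$ differ by $4(K+1)t^2$. For large $C_2$ it follows that
$$\mathrm{Cov}_0(F,L_+-L_-)\ge4B^2(K+1)t^2-2n^{-s}-o(t^2)\gtrsim(K+1)t^2.$$
Combining this with (24) and the Cauchy–Schwarz inequality,
$$\mathrm{Var}_0F\gtrsim\frac{K+1}{N^2}\asymp(K+1)^{1+d/\alpha}\,n^{sd/\alpha-2}\asymp\min(1,R'').$$

If $s\ge\beta/(2\beta+d)$, Step 1 also gives $\mathrm{Var}_0F\gtrsim\min(1,R')$. Otherwise $R'\lesssim R''$, by (F2) and (F3). In both cases $\mathrm{Var}_0F\gtrsim R_n(s)$. Since $\rho^2=o(R_n(s))$ by (F2), the same bound holds for $\mathrm{Var}_0T$. ∎

Call an estimator $T$ *consistent* if $\sup_{\mathcal P}E(T-\mathrm{MSE}_i)^2\to0$. Call it *second-order unbiased* if its bias is $o(\rho)$ uniformly over $\mathcal P$.

**Corollary 4.4** *Assume (C1)–(C3).*

*(a) A consistent, second-order unbiased estimator of $\mathrm{MSE}_i$ exists if and only if*
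$$\beta>\min\Big\{\frac d2,\ \frac{2\alpha d}{2\alpha+d}\Big\}.$$

*(b) A consistent estimator with bias $o(n^{-1})$ uniformly over $\mathcal P$ exists if and only if $\beta>d$ and $\alpha>d/2$.*

*Proof.* We have $R_n(s)\to0$ exactly when $s<\min(\beta,2\alpha)/d$. Also, $s_0<\min(1,2\alpha/d)$ always holds.

The condition in (a) is equivalent to $s_0<\beta/d$. If it holds, apply Theorem 4.2 with $s$ slightly above $s_0$. If it fails, apply Theorem 4.3(b).

For (b), apply Theorem 4.2 with $s$ slightly above $1$ for sufficiency, and with $s=1$ for necessity. ∎

**Remark 6.** Either term in (14) can dominate. Let $d=1$. For $\alpha=\beta=2$ the rate is $n^{s/2-1}$ when $4/5<s<2$, so a bias of $n^{-1}$ entails a root mean squared error of order $n^{-1/4}$. For $\alpha=1$ and $\beta=4$ the rate is $n^{s-2}(\log n)^2$ when $4/3\le s<2$.

## 5 Summary

The MSE of the local polynomial composite predictor has been expanded to second order under (C1), (C2) and uniformly integrable fourth moments. The bias of the estimated variance function enters the expansion only through its square, and non-normality enters only through fourth cumulants.

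For Hölder classes and rate-optimal bandwidths, the minimax rate for estimating this MSE has been found for every bias bound $n^{-s}$ below the second-order scale, including the logarithmic factor. Unlike the linear model, the nonparametric model allows consistency and second-order unbiasedness together only above a smoothness threshold. The obstruction applies to every predictor that satisfies the fourth-moment condition of Theorem 4.3.

The estimator (19) uses $\alpha$, $\beta$ and the constants of the class, and it is not guaranteed to be nonnegative. Its analysis requires eight moments, and either a normal sampling error in the target area or the leave-one-out predictor. Data-driven bandwidths, estimated sampling variances and the exact constant in (14) are not treated here.
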